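\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\jmp}{jump}

\title{On the approximability of Mumford--Shah type regularization\\ for finitely smoothing inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated quadratic regularization of a one-dimensional signal can be solved in polynomial time when the forward operator is the identity, and is NP-hard for general operators. We determine its approximability, up to constants, for operators that lie within a factor $\kappa$ of a Sobolev smoothing of fixed order $s\ge0$. These operators are injective, but their condition number may grow like $N^s$ with the resolution $N$. A deterministic polynomial-time algorithm comes within a factor $C_s\kappa$ of the global minimum, uniformly in the resolution, the width of the blur and the regularization parameters. For large $\kappa$, coming within a factor $c_s\kappa$ is NP-hard. For periodic images of dimension $d\ge2$ and orders $s>d/2$, we approximate the piecewise constant Mumford--Shah functional within a factor $C_{s,d}\kappa^2$. A consequence for sparse deconvolution, again for $s>d/2$, is also given.

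\vspace{1mm}
\noindent{\bf Keywords:} ill-posed problems, Mumford--Shah functional, truncated quadratic regularization, Potts model, Hilbert scales, approximation algorithms, NP-hard, LABEL-COVER
\end{abstract}

\section{Introduction}

Suppose that a piecewise smooth signal $x\in\bR^N$ is observed through noisy linear measurements $y=Ax+e$. Let $D$ be the $(N-1)\times N$ matrix with $(Dx)_j=x_{j+1}-x_j$. The \emph{truncated quadratic} estimate of the signal is a minimizer of
\begin{equation}\label{eq:J}
\cJ(x)=\norm{Ax-y}_2^2+\sum_{j=1}^{N-1}Q\big((Dx)_j\big),\qquad Q(u)=\alpha\min\{u^2,\beta\},
\end{equation}
where $\alpha,\beta>0$. The penalty smooths small differences and charges a fixed price for large ones. It goes back to \cite{GG,BZ}, and \eqref{eq:J} is a standard discretization of the Mumford--Shah functional \cite{MS,Ch}.

For $A=I$, dynamic programming finds a global minimizer \cite{Ch}. Alexeev and Ward \cite{AW} showed that the problem is NP-hard for general $A$, and concluded that the Mumford--Shah functional has no tractable extension to general inverse problems. Later work gave further hardness results for related penalties \cite{SWD,CGW}. The iterative methods in use come with convergence theorems, but not with bounds relative to the global minimum \cite{FW,SWD,KSW}.

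The matrices in the hardness proofs are far from the operators of regularization theory. There the usual assumption is that $A$ is \emph{finitely smoothing}, meaning that $\norm{Ax}$ is comparable to a negative Sobolev norm of $x$ \cite{Na}. We use the following discrete form of this assumption. With $L=D^TD$, we say that $A$ has \emph{order} $s\ge0$, \emph{width} $w\ge0$ and \emph{distortion} $\kappa\ge1$ if, for some $\lambda>0$,
\begin{equation}\label{eq:class}
\lambda\,(I+w^2L)^{-s}\;\preceq\;A^TA\;\preceq\;\kappa^2\lambda\,(I+w^2L)^{-s}.
\end{equation}
Width $0$ gives the matrices of condition number at most $\kappa$. Width $N$ corresponds to the condition $\norm{Ax}\asymp\norm{x}_{H^{-s}}$ on the unit interval, and the condition number is then of order $N^s$. A symmetric blur with reflecting boundary conditions satisfies \eqref{eq:class} if its transfer function is comparable to $(1+w|\xi|)^{-s}$. So does such a blur followed by any well-conditioned matrix, so $A$ need not be local or translation invariant. Operators with a null space are excluded, and wide Gaussian blurs have unbounded distortion at every fixed order.

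The global guarantees that we know of do not cover this class. For the Potts penalty, graph methods give constant factors when the data term is a sum over pixels \cite{KT,FG}. Exact algorithms for quadratic problems with indicator variables depend on the treewidth and the conditioning of the matrix \cite{BFGK}. Sparse least squares can be solved with a sparsity overhead proportional to a restricted condition number \cite{SSZ,AS}, and under a small-set expansion hypothesis no smaller power of that number suffices \cite{LMW}. Both the treewidth and these condition numbers are unbounded under \eqref{eq:class}.

We prove that for each fixed $s\ge0$, the functional \eqref{eq:J} can be approximated in polynomial time within a factor $C_s\kappa$, independently of $N$, $w$, $\alpha$ and $\beta$ (Corollary~\ref{cor:main}). For large $\kappa$, a factor $c_s\kappa$ is NP-hard to achieve at any prescribed width (Theorem~\ref{thm:hard}). Thus ill-posedness of fixed order costs only a constant, and the distortion governs the best possible ratio. For periodic images of dimension $d\ge2$ and $s>d/2$, we obtain a factor $C_{s,d}\kappa^2$ for the piecewise constant functional (Theorem~\ref{thm:potts}). For images we do not treat the piecewise smooth functional or the orders $s\le d/2$.

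Throughout, $d$ and the rational number $s$ are fixed, and the exponent of the running time may depend on them. The input is rational and includes $w$ and $\lambda$. To \emph{approximate} a functional within a factor $\rho$ is to find a point where its value is at most $\rho$ times the minimum.

\section{Truncated quadratic minimization as a sparse problem}

We begin by separating the jumps from the smooth part of the signal. Put $\gamma=\alpha\beta$, and let $\norm{u}_0$ be the number of nonzero entries of $u$. Then
\[
\sum_jQ\big((Dx)_j\big)=\min_{u\in\bR^{N-1}}\ \alpha\norm{Dx-u}_2^2+\gamma\norm{u}_0 .
\]
Let $z$ be the least squares solution of $Az=y$, so that $\norm{Ax-y}_2^2=\norm{A(x-z)}_2^2+\norm{Az-y}_2^2$. For fixed $u$, minimizing over $x$ is a linear problem, and
\[
\min_x\ \norm{A(x-z)}_2^2+\alpha\norm{Dx-u}_2^2=\ip{u-g}{H(u-g)},
\]
where $g=Dz$ and $H^{-1}=\alpha^{-1}I+D(A^TA)^{-1}D^T$. It therefore suffices to approximate
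\begin{equation}\label{eq:F}
F(u)=\ip{u-g}{H(u-g)}+\gamma\norm{u}_0 .
\end{equation}
Now use $Df(D^TD)D^T=DD^Tf(DD^T)$, together with $(1+b)^s\le2^s(1+b^s)\le2^{s+1}(1+b)^s$ for $b\ge0$. We arrive at the following statement.

\begin{lemma}\label{lem:reform}
An approximation of $F$ within a factor $\rho$ yields an approximation of $\cJ$ within a factor $\rho$. If $A$ satisfies \eqref{eq:class}, then $\Omega^{-1}\preceq H\preceq2^{s+1}\kappa^2\,\Omega^{-1}$, where
\[
\Omega=\alpha^{-1}I+2^s\lambda^{-1}\big(DD^T+w^{2s}(DD^T)^{s+1}\big).
\]
\end{lemma}

The matrix $DD^T$ is a one-dimensional Laplacian, and its exponents $1$ and $s+1$ exceed half the dimension. This is the property that we shall use.

\section{Localization on the discrete torus}\label{sec:loc}

Let $G=\bZ_n^d$, with graph Laplacian $\Lambda$. We assume $n\ge100$, since smaller problems can be solved by enumeration. Distances $|\cdot|$ and closed balls $B(a,r)$ refer to the maximum norm, and functions on $G$ are also viewed as periodic functions on $\bZ^d$. Fix a finite set $\cT$ of rational numbers larger than $d/2$, and an integer $m>\max\cT$. A \emph{model matrix} is a matrix
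\[
\Omega=c_0I+\sum_{t\in\cT}c_t\Lambda^t,\qquad c_0>0,\quad c_t\ge0 .
\]
We write
\[
q(\phi)=\ip{\phi}{\Omega\phi},\qquad \norm{v}_*^2=\ip{v}{\Omega^{-1}v}=\max_{q(\phi)\le1}\ip{v}{\phi}^2,
\]
and $\omega_+(r)=\sum_tc_tr^{-2t}$, $\omega(r)=c_0+\omega_+(r)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $\cT$ and $m$. In the algorithms, irrational numbers such as the entries of $\Lambda^t$ are replaced by rational approximations. Polynomially many bits change each quadratic form by at most a factor $2$, which affects only these constants.

Let $\Delta_h\phi(p)=\phi(p+h)-\phi(p)$. For $t\in\cT$ and $m\le k\le2m$,
\begin{equation}\label{eq:diff}
\ip{\phi}{\Lambda^t\phi}\;\asymp\;\sum_\xi|\xi|^{2t}|\hat\phi(\xi)|^2\;\asymp\;\sum_{h\in\bZ^d\setminus\{0\}}|h|^{-d-2t}\,\norm{\Delta_h^k\phi}_2^2 .
\end{equation}
Here $\hat\phi$ is the unitary Fourier transform, with frequencies in $[-\pi,\pi)^d$. The second equivalence holds because $\sum_h|h|^{-d-2t}|e^{ih\cdot\xi}-1|^{2k}\asymp|\xi|^{2t}$.

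All radii $r$ below are powers of two between $1$ and $n$. For each $r$, choose a maximal set $\cN_r\subseteq G$ of points at mutual distance at least $r$. A \emph{cell} is a pair $(a,r)$ with $a\in\cN_r$, and its \emph{core} is $B(a,r)$. The cores of a given radius cover $G$, and any fixed dilates of them have bounded overlap.

Fix a $C^{2m}$ piecewise polynomial $\theta:\bR^d\to[0,1]$ with rational coefficients, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. The \emph{cutoff} $\theta_{a,r}$ is the periodization of $\theta((x-a)/r)$ if $r<n/4$, and the constant $1$ otherwise.

The \emph{stencil} of a cell is the set $a+r\{0,\dots,m-1\}^d$. Let $P_{a,r}\phi$ be the polynomial of degree less than $m$ in each variable that interpolates $\phi$ on the stencil, and put
\[
R_{a,r}(\phi)=\sum_{p\in\bZ^d,\ |p-a|\le20mr}|\phi(p)-P_{a,r}\phi(p)|^2 .
\]
Our first lemma is a multiscale form of the Poincar\'e inequality for functions with scattered zeros; compare \cite{NWW}.

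\begin{lemma}\label{lem:poinc}
For every $\phi$, we have $\sum_{(a,r)}\omega_+(r)R_{a,r}(\phi)\lesssim q(\phi)$, the sum being over all cells.
\end{lemma}

\begin{proof}
Fix $t\in\cT$ and $\tau\in(d/2,t)$. Every function $f$ on $G$ satisfies
\begin{equation}\label{eq:sample}
r^d\sum_{a\in\cN_r}|f(a)|^2\lesssim\sum_\xi(1+r|\xi|)^{2\tau}|\hat f(\xi)|^2 .
\end{equation}
To see this, let $K$ be the Bessel kernel on $\bR^d$ with Fourier transform $(1+\norm{\xi}_2^2)^{-\tau}$. It decays exponentially, and it is bounded because $2\tau>d$. By Cauchy--Schwarz and Poisson summation, $|\sum_ab_af(a)|^2$ is at most a constant times the right side of \eqref{eq:sample} times
\[
r^{-d}\sum_{a,a'\in\cN_r}b_a\overline{b_{a'}}\sum_{k\in\bZ^d}K\big((a-a'+nk)/r\big).
\]
The points $a+nk$ are $r$-separated, so Schur's test bounds this by $O(r^{-d})\sum_a|b_a|^2$. Duality gives \eqref{eq:sample}.

For fixed $v\in\bZ^d$ with $|v|\le20mr$, the interpolation error $\phi(a+v)-P_{a,r}\phi(a+v)$ is the value at $a$ of a convolution of $\phi$. This convolution has $O(1)$ bounded weights within distance $O(r)$ and annihilates polynomials of degree less than $m$. Its multiplier is therefore $O(\min\{1,r|\xi|\}^m)$. Applying \eqref{eq:sample} and summing over the $O(r^d)$ values of $v$ gives
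\[
\sum_{a\in\cN_r}R_{a,r}(\phi)\lesssim\sum_\xi\min\{(r|\xi|)^{2m},(r|\xi|)^{2\tau}\}\,|\hat\phi(\xi)|^2 .
\]
Multiply by $c_tr^{-2t}$ and sum over $r$. Since $\tau<t<m$, the result is $\lesssim c_t\sum_\xi|\xi|^{2t}|\hat\phi(\xi)|^2$.
\end{proof}

The next lemma is the main estimate. A function that vanishes on the stencils of a family of cells can be cut along these cells at bounded total cost, however deeply they are nested.

\begin{lemma}\label{lem:pou}
Let $(a_1,r_1),\dots,(a_M,r_M)$ be distinct cells with cutoffs $\theta_1,\dots,\theta_M$. Put $\theta_{M+1}=1$ and $\chi_i=\theta_i\prod_{j<i}(1-\theta_j)$, so that $\sum_{i\le M+1}\chi_i=1$. If $\phi$ vanishes on the stencils of these cells, then
\[
\sum_{i=1}^{M+1}q(\chi_i\phi)\lesssim q(\phi).
\]
\end{lemma}

\begin{proof}
The term $c_0I$ is covered by $\sum_i\chi_i^2\le1$. For the other terms we use \eqref{eq:diff} with $k=2m$.

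Regard $\chi=(\chi_i)$ as a function with values in $\ell^1$. Then $\chi=\Psi(\theta_1,\dots,\theta_M)$, where $\Psi$ is affine in each variable and maps $[0,1]^M$ to probability vectors. Hence each partial derivative of $\Psi$ of order $k$ has $\ell^1$ norm at most $2^k$.

Given $h$, define $\chi^h$ in the same way, but with $\theta_i$ replaced by $0$ whenever $r_i\le|h|$. For $x\in\bR^d$, let $\rho(x)$ be the least $r_i>|h|$ with $x\in\supp\theta_i$, or $\infty$ if there is none. Bounded overlap at each radius shows that the $j$th derivatives of the remaining cutoffs have total modulus $O(\rho(x)^{-j})$ for $j\ge1$. By the chain rule,
\begin{equation}\label{eq:chi}
\norm{\nabla^k\chi^h(x)}_1\lesssim\rho(x)^{-k},\qquad1\le k\le2m .
\end{equation}

Let $B_i=B(a_i,(2m+2)r_i)$. By the Leibniz rule,
\[
\Delta_h^{2m}(\chi\phi)(p)=\Delta_h^{2m}\big((\chi-\chi^h)\phi\big)(p)+\sum_{k=0}^{2m}\binom{2m}{k}\Delta_h^k\chi^h(p)\,\Delta_h^{2m-k}\phi(p+kh).
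\]
The difference $\chi-\chi^h$ has norm at most $2$ and vanishes outside the balls $B_i$ with $r_i\le|h|$. For $k\le m$, we use $\norm{\Delta_h^k\chi^h(p)}_1\le2^k$. For $k>m$, \eqref{eq:chi} shows that $\Delta_h^k\chi^h(p)$ is either zero or $O((|h|/r_i)^m)$ for some $i$ such that $r_i>|h|$ and $\supp\theta_i$ meets the segment from $p$ to $p+2mh$. In the latter case the whole segment lies in $B_i$. Squaring and summing over $p$, we get
\[
\sum_i\norm{\Delta_h^{2m}(\chi_i\phi)}_2^2\lesssim\sum_{k=m}^{2m}\norm{\Delta_h^k\phi}_2^2+\sum_{i\le M}\min\{1,|h|/r_i\}^{2m}\sum_{p\in B_i}\phi(p)^2 .
\]
Multiply by $c_t|h|^{-d-2t}$ and sum over $h$ and $t$. The first term contributes $O(q(\phi))$, and the second contributes $O\big(\sum_i\omega_+(r_i)\sum_{B_i}\phi^2\big)$. Since $P_{a_i,r_i}\phi=0$, Lemma~\ref{lem:poinc} bounds this by $O(q(\phi))$ as well.
\end{proof}

Let $r_0$ be the largest radius $r\le n/100$ with $\omega_+(r)\ge c_0$, or $r_0=1$ if there is none. The definition gives three facts.
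\begin{enumerate}
\item[(a)] If $r_0>1$, then $\omega(r)\asymp\omega_+(r)$ for $r\le r_0$.
\item[(b)] $\sum_{r\le r_0}c_0/\omega(r)\lesssim1$.
\item[(c)] Either $\omega(r_0)\lesssim c_0$, or $r_0>n/200$ and there are only $O(1)$ cells of radius $r_0$.
\end{enumerate}
A \emph{bump of size $\sigma$} on $(a,r)$ is a function $f$ supported in $B(a,7r)$ with $|f|\le\sigma$ and $|\Delta_h^mf|\le\sigma(|h|/r)^m$ for all $h$. Let $E_{a,r}(v)$ be the maximum of $\ip{v}{f}^2/(r^d\omega(r))$ over the bumps $f$ of size $1$ on $(a,r)$. The following is the usual estimate for smooth atoms \cite{FJ}.

\begin{lemma}\label{lem:bessel}
For every $v$, we have $\sum_{r\le r_0}\sum_{a\in\cN_r}E_{a,r}(v)\lesssim\norm{v}_*^2$.
\end{lemma}

\begin{proof}
Choose maximizing bumps $f_{a,r}$ and put $b_{a,r}=\ip{v}{f_{a,r}}/(r^d\omega(r))$. Let $f_r=\sum_ab_{a,r}f_{a,r}$, $f=\sum_{r\le r_0}f_r$ and $b_r^2=r^d\sum_ab_{a,r}^2$. The sum $E$ in the statement equals both $\ip{v}{f}$ and $\sum_r\omega(r)b_r^2$.

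By bounded overlap, $\norm{f_r}_2\lesssim b_r$ and $\norm{\Delta_h^mf_r}_2\lesssim\min\{1,|h|/r\}^mb_r$. Hence, for $|h|\asymp2^j$,
\[
|h|^{-t}\norm{\Delta_h^mf}_2\lesssim\sum_r\min\{(r/2^j)^t,(2^j/r)^{m-t}\}\;r^{-t}b_r .
\]
Young's inequality and \eqref{eq:diff} give $\ip{f}{\Lambda^tf}\lesssim\sum_rr^{-2t}b_r^2$. Also $c_0\norm{f}_2^2\lesssim c_0(\sum_rb_r)^2\lesssim E$, by Cauchy--Schwarz and (b). Thus $q(f)\lesssim E$, and $E^2\le\norm{v}_*^2\,q(f)\lesssim\norm{v}_*^2E$.
\end{proof}

Finally, call a cell $(a,r)$ \emph{branching} for a set $S\subseteq G$ if $S\cap B(a,7r)$ has diameter at least $r$.

\begin{lemma}\label{lem:branch}
There are $O(|S|)$ branching cells for $S$.
\end{lemma}

\begin{proof}
List $S$ in farthest-point order \cite{Go}: each $p_j$ maximizes the distance $\rho_j$ to $\{p_1,\dots,p_{j-1}\}$, and $\rho_1=\infty$. Every point of $S$ is then at distance less than $r/2$ from some $p_j$ with $\rho_j\ge r/2$. If $(a,r)$ is branching, then $B(a,8r)$ contains two distinct such points, and the later one has $r/2\le\rho_j\le16r$. A given $p_j$ arises in this way from $O(1)$ cells.
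\end{proof}

\section{The approximation algorithm}

The algorithm has two stages. The first treats the case $H=\Omega^{-1}$ by a stopping rule that runs from fine to coarse scales. Such rules are classical in adaptive approximation \cite{BS,CDPX,BD}. Here the rule also certifies a lower bound on the optimum.

\begin{lemma}\label{lem:model}
For any model matrix, any $g$ and any $\gamma>0$, the functional $\norm{u-g}_*^2+\gamma\norm{u}_0$ can be approximated within a factor $O(1)$ in polynomial time.
\end{lemma}

\begin{proof}
Rescaling $\Omega$, we may take $\gamma=1$. For $U\subseteq G$, duality gives
\begin{equation}\label{eq:e}
e(U):=\min_{u|_U=0}\norm{u-g}_*^2=\max\{\ip{g}{\phi}^2:\ \supp\phi\subseteq U,\ q(\phi)\le1\}.
\end{equation}
This number increases with $U$ and is computed by solving a linear system. We must approximate $\opt=\min_S\big(|S|+e(G\setminus S)\big)$.

Start with $Z=\emptyset$ and visit all cells in order of nondecreasing radius. The cell $(a,r)$ \emph{fires} if $e(B(a,2r)\setminus Z)>1$, and in that case we add $B(a,2r)$ to $Z$. Let $Z_r$ be the set $Z$ after all cells of radius $r$ have been visited. Then
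\begin{equation}\label{eq:inv}
e\big(B(a,2r)\setminus Z_r\big)\le1\quad\text{for every cell }(a,r).
\end{equation}
The largest balls equal $G$, so the final set $Z$ satisfies $e(G\setminus Z)\le1$. If no cell fires, then $u=0$ is optimal. Suppose that $k\ge1$ cells fire.

We first show that $k\lesssim\opt$. The sets $B(a,2r)\setminus Z$ at the moments of firing are disjoint. They support functions $\phi_1,\dots,\phi_k$ with $q(\phi_i)=1$ and $\ip{g}{\phi_i}>1$. Let $S^*$ be an optimal set. Some number $k'\ge k-|S^*|$ of the $\phi_i$ vanish on $S^*$; let $\phi$ be their sum. At most $m+1$ summands contribute to any one value $\Delta_h^m\phi(p)$, so \eqref{eq:diff} gives $q(\phi)\lesssim k'$. Since $\ip{g}{\phi}\ge k'$, we get $e(G\setminus S^*)\gtrsim k'$, as required.

Now we construct $S$. For each fired cell $(a,r)$ with $r\ge2$, take the $O(1)$ cells of radius $r/2$ whose cores meet $B(a,2r)$. List the distinct cells so obtained as $(a_1,r_1),\dots,(a_M,r_M)$, with $r_1\le\dots\le r_M$. Let $S$ consist of their stencils and of the balls $B(a,2)$ of the fired cells of radius $1$. Then $M\lesssim k$ and $|S|\lesssim k$.

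Let $\phi$ vanish on $S$, and form $\chi_i$ as in Lemma~\ref{lem:pou}. Each point of $Z_{r_i}$ lies in $S$ or in the core of a listed cell of radius less than $r_i$. Hence $\chi_i\phi$ is supported in $B(a_i,2r_i)\setminus Z_{r_i}$. Likewise $\chi_{M+1}\phi$ is supported in $G\setminus Z$. By \eqref{eq:inv} and Lemma~\ref{lem:pou},
\[
\ip{g}{\phi}^2\le\Big(\sum_iq(\chi_i\phi)^{1/2}\Big)^2\le(M+1)\sum_iq(\chi_i\phi)\lesssim k\,q(\phi).
\]
Thus $|S|+e(G\setminus S)\lesssim k\lesssim\opt$.
\end{proof}

By itself, Lemma~\ref{lem:model} gives a ratio of order $\kappa^2$. The second stage reduces this to order $\kappa$. Splitting a sparse vector into its coordinates is unstable in the norm $\norm{\cdot}_*$, because nearby coordinates can almost cancel. The next lemma gives a stable splitting into pieces of bounded support. It is related to the formulas for Sobolev trace norms on finite sets in \cite{FIL}.

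\begin{lemma}\label{lem:split}
There is a constant $C_0$ such that every $v\in\bR^G$ is a sum of $O(\norm{v}_0)$ vectors $v_j$ with $\norm{v_j}_0\le C_0$ and $\sum_j\norm{v_j}_*^2\lesssim\norm{v}_*^2$.
\end{lemma}

\begin{proof}
For $r\le r_0$, let $\pi_{a,r}=\theta_{a,r}/\sum_{b\in\cN_r}\theta_{b,r}$. Put $I_1\phi=\phi$, and $I_r\phi=\sum_a\pi_{a,r}P_{a,r}\phi$ for $r\ge2$. Then $\phi=\sum_{r\le r_0}\sum_af_{a,r}[\phi]$, where
\[
f_{a,r}[\phi]=\pi_{a,r}\,(I_r-I_{2r})\phi\quad(r<r_0),\qquad f_{a,r_0}[\phi]=\pi_{a,r_0}\,I_{r_0}\phi .
\]
Define vectors $v_{a,r}$ by $\ip{v_{a,r}}{\phi}=\ip{v}{f_{a,r}[\phi]}$. They sum to $v$. Each has $O(1)$ nonzero entries, since $f_{a,r}[\phi]$ depends on $O(1)$ values of $\phi$.

\emph{Norms.} Let $\sigma_{a,r}$ be the least size for which $f_{a,r}[\phi]$ is a bump on $(a,r)$. For $2\le r<r_0$, this function is a sum of $O(1)$ terms
\[
\pi_{a,r}\,\pi_{b,r}\,\pi_{b',2r}\,(P_{b,r}\phi-P_{b',2r}\phi).
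\]
The last factor is a polynomial of bounded degree. Its rescaled derivatives near $a$ are bounded by a constant times its root mean square over the lattice points within distance $mr$ of $a$. So $r^d\sigma_{a,r}^2$ is at most a constant times the sum of the corresponding terms $R_{b,r}(\phi)+R_{b',2r}(\phi)$. The same bound holds for $r=1<r_0$, with $\phi$ in place of $P_{b,1}\phi$. By (a) and Lemma~\ref{lem:poinc},
\begin{equation}\label{eq:sizes}
\sum_{r<r_0}\sum_a\omega(r)\,r^d\sigma_{a,r}^2\lesssim q(\phi).
\end{equation}
If $\omega(r_0)\lesssim c_0$, then the radius $r_0$ may be included in \eqref{eq:sizes}. Indeed, the same argument applies to $P_{b,r_0}\phi$ and adds a term $O(\omega(r_0)\norm{\phi}_2^2)$. By Cauchy--Schwarz, every set $\mathcal G$ of cells covered by \eqref{eq:sizes} satisfies
\begin{equation}\label{eq:group}
\Big\lVert\sum_{(a,r)\in\mathcal G}v_{a,r}\Big\rVert_*^2\lesssim\sum_{(a,r)\in\mathcal G}E_{a,r}(v).
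\end{equation}
In the other case of (c), we put the $O(1)$ cells of radius $r_0$ into a single group. Its sum is $v-\sum_{r<r_0}\sum_av_{a,r}$, which has norm $O(\norm{v}_*)$ by \eqref{eq:group} and Lemma~\ref{lem:bessel}. In view of the same two estimates, it remains to divide the cells with $v_{a,r}\ne0$ into $O(\norm{v}_0)$ groups whose sums have bounded support.

\emph{Groups.} Let $S=\supp v$. We have $v_{a,r}=0$ unless $B(a,2r)$ meets $S$. Call a nonempty set $X\subseteq S$ \emph{$r$-isolated} if $\diam X<r$ and $\dist(X,S\setminus X)>4r$. Any two isolated sets are nested or disjoint, so there are at most $2|S|$ of them.

The radii $r<r_0$ at which a given $X$ is isolated form a run of consecutive radii $r',\dots,r''$. Group together the cells with these radii for which $B(a,2r)$ meets $X$. These balls contain no other point of $S$, so different $X$ give disjoint groups, and the sum of the group telescopes to the functional
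\[
\phi\mapsto\ip{v1_X}{(I_{r'}-I_{2r''})\phi}.
\]
Since $\diam X<r'$, this involves $O(1)$ values of $\phi$.

If $B(a,2r)$ meets $S$ and $(a,r)$ is not branching for $S$, then $S\cap B(a,7r)$ is $r$-isolated. So each remaining cell with $v_{a,r}\ne0$ is branching or has radius $r_0$. By Lemma~\ref{lem:branch} and bounded overlap there are $O(|S|)$ of these, and each may form its own group.
\end{proof}

\begin{theorem}\label{thm:sparse}
Given a model matrix $\Omega$ and a symmetric matrix $H$ with $\Omega^{-1}\preceq H\preceq\kappa^2\Omega^{-1}$, the functional \eqref{eq:F} on $\bR^G$ can be approximated within a factor $O(\kappa)$ in deterministic polynomial time.
\end{theorem}

\begin{proof}
Take $\gamma=1$ and write $\ell(u)=\ip{u-g}{H(u-g)}$. Let $\bar u$ be the output of Lemma~\ref{lem:model}, and let $S_0=\supp\bar u$. Given $S_i$, let $u_i$ minimize $\ell$ among vectors supported in $S_i$. Form $S_{i+1}$ by adding the set of at most $C_0$ points that lowers this minimum most, and stop when $\ell(u_i)=0$. This takes at most $n^d$ steps. Return the best of $0,u_0,u_1,\dots$.

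The analysis follows the standard one for greedy selection \cite{SSZ}. Let $u^*$ minimize $F$, with value $\opt$. We may assume $\opt\ge1$, since otherwise $u^*=0$. By Lemma~\ref{lem:model}, the vector $v=u^*-\bar u$ satisfies $\norm{v}_0+\norm{v}_*^2\lesssim\opt$. Lemma~\ref{lem:split} and Cauchy--Schwarz give $v=\sum_jv_j$ with $\norm{v_j}_0\le C_0$ and $\sum_j\norm{v_j}_*\lesssim\opt$.

Put $\delta_i=\ell(u_i)-\ell(u^*)$ and $\phi=H(g-u_i)$, which vanishes on $S_i$. A line search in the direction $v_j$ shows that $\ip{\phi}{v_j}^2\le\kappa^2\norm{v_j}_*^2(\delta_i-\delta_{i+1})$. By convexity,
\[
\delta_i\le2\ip{\phi}{u^*-u_i}=2\ip{\phi}{v}\le C\kappa\,\opt\,\sqrt{\delta_i-\delta_{i+1}}
\]
for a constant $C$. As long as $\delta_{i+1}>0$, it follows that $1/\delta_{i+1}\ge1/\delta_i+(C\kappa\,\opt)^{-2}$. Hence $\delta_i\le(C\kappa\,\opt)^2/i$. Take $i=\lceil\kappa\,\opt\rceil$, or the last index if the algorithm stops earlier. Then
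\[
F(u_i)\le\ell(u^*)+\delta_i+|S_0|+C_0\,i\lesssim\kappa\,\opt.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
For every $s\ge0$ there is a deterministic polynomial-time algorithm that approximates \eqref{eq:J} within a factor $C_s\kappa$, for all $N,y,\alpha,\beta$ and all $A$ satisfying \eqref{eq:class}. The constant $C_s$ depends only on $s$.
\end{corollary}

\begin{proof}
Odd extension identifies $\bR^{N-1}$ with the odd functions on $\bZ_{2N}$, and $DD^T$ with the restriction of $\Lambda$ to them. So the matrix in Lemma~\ref{lem:reform} is the restriction of a model matrix with $d=1$ and $\cT=\{1,s+1\}$. Taking the odd part of a vector does not increase $\norm{\cdot}_*$ and at most doubles the support. Hence Lemmas~\ref{lem:model} and \ref{lem:split} hold on $\bR^{N-1}$, with other constants. The proof of Theorem~\ref{thm:sparse} uses nothing else about the torus, and Lemma~\ref{lem:reform} completes the argument.
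\end{proof}

\section{Reduction from \textsf{LABEL-COVER}}

An instance of \textsf{LABEL-COVER} consists of a regular graph $(V,\mathcal E)$ and, for each edge $e$ and endpoint $v$ of $e$, a map $\pi_{e,v}:[k]\to[k']$. A labeling $(i_v)\in[k]^V$ \emph{satisfies} the edge $e=vv'$ if $\pi_{e,v}(i_v)=\pi_{e,v'}(i_{v'})$. We use the following theorem of Guruswami, Raghavendra, Saket and Wu \cite{GRSW}, in the form of \cite[Theorem 2.1]{BRS}.

\begin{quote}
For every $\zeta>0$ there is an integer $t$, and then for every $\eps>0$ there are $k,k'$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of them. This holds for instances with three further properties. (i) Each fibre of each $\pi_{e,v}$ has at most $t$ elements. (ii) For each $v$ and $i\ne i'$, we have $\pi_{e,v}(i)=\pi_{e,v}(i')$ for at most a fraction $\eps$ of the edges at $v$. (iii) For every $\delta>0$, any $\delta|V|$ vertices span at least $\delta^2|\mathcal E|/2$ edges.
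\end{quote}

The next lemma also comes from \cite{GRSW,BRS}. We repeat the argument because it is not stated separately in \cite{BRS}.

\begin{lemma}\label{lem:lc}
For every $\eta\in(0,1)$ there is a $k$ such that, given a rational subspace $\mathcal H\subseteq(\bR^k)^V$, it is NP-hard to distinguish the following cases.

\emph{Yes:} for some $b\in\mathcal H$, every $b_v$ is a standard basis vector.

\emph{No:} for every $b\in\mathcal H$, fewer than $\eta|V|$ vertices have both $\norm{b_v}_2\le1/\eta$ and $\norm{b_v}_\infty\ge\eta$.
\end{lemma}

\begin{proof}
Take $\zeta=\eta^{10}/64$. Let $\mathcal H$ be defined by the equations
\[
\sum_{i:\ \pi_{e,v}(i)=j}b_v(i)=\sum_{i:\ \pi_{e,v'}(i)=j}b_{v'}(i)\qquad(e=vv'\in\mathcal E,\ j\in[k']).
\]
A labeling that satisfies all edges gives the yes case.

Suppose the no case fails for some $b$, and let $V_0$ be the set of vertices in question. For $v\in V_0$, let $Y_v=\{i:|b_v(i)|\ge\eta/2\}$ and $Y_v'=\{i:|b_v(i)|\ge\eta/(4t)\}$. These sets have at most $4\eta^{-4}$ and $16t^2\eta^{-4}$ elements. If $\eps$ is small in terms of $t$ and $\eta$, then (ii) and (iii) give at least $\eta^2|\mathcal E|/4$ edges $e=vv'$ inside $V_0$ whose maps are injective on $Y_v'$ and $Y_{v'}'$.

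For such an edge, choose $i$ with $|b_v(i)|\ge\eta$, and let $j=\pi_{e,v}(i)$. By (i), the left side of the equation for $(e,j)$ has modulus at least $3\eta/4$. So the right side includes an index from $Y_{v'}$. Independent uniform labels from the sets $Y_v$ therefore satisfy, in expectation, at least a fraction $(\eta^2/4)(\eta^4/4)^2=\zeta$ of all edges.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $s\ge0$ there is a $c_s>0$ with the following property. Fix $\kappa>1/c_s$ and rational widths $w(N)\ge0$ computable in time polynomial in $N$. Then it is NP-hard to approximate \eqref{eq:J} within a factor $c_s\kappa$ for operators of order $s$, width $w(N)$ and distortion $\kappa$.
\end{theorem}

\begin{proof}
In this proof the implied constants depend only on $s$. Fix an integer $m>s$ and an integer $R\ge2$. Let $\eta\le1/(12R)$ be small in terms of $R$ and $s$, and take $\mathcal H$ from Lemma~\ref{lem:lc}. Let $W$ be the affine space of vectors $f$, indexed by the $\nu=|V|R^k$ pairs $(v,a)\in V\times[R]^k$, of the form
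\[
f_{v,a}=\frac1R+\sum_{i=1}^kb_v(i)\Big(1_{\{a_i=1\}}-\frac1R\Big),\qquad b\in\mathcal H .
\]

Put $N=(2m+2)(\nu+1)$ and $j_l=(2m+2)l$ for $l=1,\dots,\nu$. Define $E:\bR^N\to\bR^\nu$ by $(Ex)_l=(Dx)_{j_l}$. With $w=w(N)$, let $M=(1+w^2)^s(I+w^2L)^{-s}$. Since $0\preceq L\preceq4I$, we have $M\succeq4^{-s}I$ and $L^mML^m\preceq4^{2m}I$. Choose a rational matrix $A_0$ with $M\preceq A_0^TA_0\preceq2M$, and consider
\[
\cJ(x)=\norm{A_0x}_2^2+R^2\dist(Ex,W)^2+\sum_j\min\{R^2(Dx)_j^2,1\},
\]
where the distance is Euclidean. This is an instance of \eqref{eq:J} with $\alpha=R^2$ and $\beta=R^{-2}$. Its matrix $A$ consists of $A_0$ stacked on $R\,\Pi E$, where $\Pi$ projects orthogonally onto the normal space of $W$. It can be computed in polynomial time, and it has order $s$, width $w$ and distortion $O(R)$.

In the yes case, $W$ contains a $0$--$1$ vector $f$ with $\nu/R$ ones. Let $x=cL^m\sum_lf_le_{j_l}$, where the $e_j$ are the standard basis vectors and $c=-1/\binom{2m+1}{m}$. Then $Ex=f$. Moreover $\norm{A_0x}_2^2\lesssim\nu/R$, and $Dx$ has $O(\nu/R)$ nonzero entries. Hence $\min\cJ\lesssim\nu/R$.

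In the no case, suppose that $\cJ(x)\le\nu$. Let $f\in W$ be the point nearest to $Ex$, given by $b\in\mathcal H$. Then $\norm{f}_2^2\lesssim\nu$, so the average of $\norm{b_v}_2^2$ is $O(R)$. For small $\eta$, at most a quarter of the vertices have $\norm{b_v}_2>1/\eta$. Hence at least half of the vertices have $\norm{b_v}_\infty<\eta$.

For such a vertex and a uniformly random $a$, the variable $X=f_{v,a}-1/R$ is a sum of independent centered variables bounded by $\eta$. If its variance is at most $1/(8R^2)$, Chebyshev's inequality gives $\Pr(X\ge-1/(2R))\ge1/2$. Otherwise the Berry--Esseen inequality gives $\Pr(X\ge0)\ge1/2-\sqrt8\,R\eta\ge1/4$. Thus at least $\nu/8$ entries of $f$ are at least $1/(2R)$, and
\[
\cJ(x)\ge\sum_l\Big(R^2\big((Ex)_l-f_l\big)^2+\min\{R^2(Ex)_l^2,1\}\Big)\ge\sum_l\min\{R^2f_l^2/2,\,1\}\ge\frac{\nu}{64}.
\]
The minima in the two cases differ by a factor $\gtrsim R$, while the distortion is $O(R)$. It remains to take $R=\lfloor c'\kappa\rfloor$ with a small constant $c'>0$.
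\end{proof}

\section{Extension to images}

For $x\in\bR^G$, let $\jmp(x)$ be the number of edges of the periodic grid $G=\bZ_n^d$ whose endpoints carry different values. The piecewise constant Mumford--Shah functional, also called the Potts functional, is
\[
\mathcal P(x)=\norm{Ax-y}_2^2+\gamma\,\jmp(x).
\]
Order, width and distortion are defined by \eqref{eq:class} with $L=\Lambda$. When $d\ge2$, the differences of $x$ are no longer independent variables, so Lemma~\ref{lem:reform} does not lead to a model matrix. Instead we find the regions from a labeling problem, and then repair the error with Lemma~\ref{lem:model}. We use a theorem of Kleinberg and Tardos \cite{KT}: for a finite label set and nonnegative costs $\psi_p$, the functional $\sum_p\psi_p(x_p)+\jmp(x)$ can be approximated within a factor $2$ in polynomial time.

\begin{theorem}\label{thm:potts}
Fix $d\ge2$ and $s>d/2$. For operators on $\bR^G$ of order $s$, any width and distortion $\kappa$, the functional $\mathcal P$ can be approximated within a factor $C_{s,d}\kappa^2$ in polynomial time.
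\end{theorem}

\begin{proof}
Let $z$ be the least squares solution of $Az=y$, and take $\Omega=2^s\gamma\lambda^{-1}(I+w^{2s}\Lambda^s)$. Then $\gamma\norm{v}_*^2\le\norm{Av}_2^2\le2^{s+1}\kappa^2\gamma\norm{v}_*^2$ for all $v$. It therefore suffices to approximate $\norm{x-z}_*^2+\jmp(x)$ within a factor $O(1)$. Let $x^*$ be a minimizer, with value $\opt$. The algorithm also tries the best constant function, so we may assume $\opt\ge1$. All cells in this proof have radius at most $r_0$.

\emph{Outer values.} Call a cell branching for a function $x$ if it is branching for the set $S$ of endpoints of the jump edges of $x$. Suppose that $(a,r)$ is not branching, and let $X$ be the smallest axis-parallel box containing $S\cap B(a,7r)$. Then $\diam X<r$. Since $d\ge2$, the set $B(a,7r)\setminus X$ is connected, so $x$ is constant on it. We call this constant the \emph{outer value} of $x$ on the cell. At least $r^d$ points of the core carry it. Moreover:
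\begin{itemize}
\item[$(*)$] A point $p$ of the core that does not carry the outer value lies in the core of a branching cell of radius at most $r$.
\end{itemize}
Indeed, $p\in X$. If $X=\{p\}$, then $p$ and one of its neighbors lie in $S$, so $(p,1)$ is branching. Otherwise take the radius $r'$ with $r'\le\diam X<2r'$. Any cell of radius $r'$ whose core contains $p$ is then branching.

\emph{The labeling problem.} For each cell, form the three weighted averages of $z$ with weights proportional to $\theta_{a,r}$ and to its translates by $\pm5r$ in the first coordinate. Let $\tilde z_{a,r}$ be their median. Put $\eps_r^2=r^{-d}\omega(r)$ and
\[
\psi_p(\mu)=\sum_{(a,r):\ p\in B(a,r)}r^{-d}\min\big\{1,\ (\mu-\tilde z_{a,r})^2/\eps_r^2\big\}.
\]
We claim that $\sum_p\psi_p(x^*_p)\lesssim\opt$.

The three weights are supported in $B(a,7r)$, on sets at mutual distance at least $r$. If the cell is not branching for $x^*$, then two of them avoid $X$, and the median lies between the two corresponding averages. The normalized weights are bumps of size $O(r^{-d})$. So the outer value $\mu$ of $x^*$ satisfies
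\[
(\mu-\tilde z_{a,r})^2/\eps_r^2\lesssim E_{a,r}(z-x^*).
\]
By Lemma~\ref{lem:bessel}, the terms in which $p$ carries the outer value contribute $O(\opt)$. In every other term, $(*)$ places $p$ in the core of a branching cell of some radius $r'\le r$. Each branching cell thus accounts for $O\big(r'^d\sum_{r\ge r'}r^{-d}\big)=O(1)$, and Lemma~\ref{lem:branch} proves the claim.

Rounding each value of $x^*$ to the nearest of the numbers $\tilde z_{a,r}$ creates no jumps and multiplies each $\psi_p$ by at most $4$. With these numbers as labels, \cite{KT} therefore gives $x'$ with $\sum_p\psi_p(x'_p)+\jmp(x')\lesssim\opt$. The difference $v=x^*-x'$ satisfies
\begin{equation}\label{eq:close}
\jmp(v)+\sum_{(a,r)}\ \sum_{p\in B(a,r)}r^{-d}\min\{1,v_p^2/\eps_r^2\}\lesssim\opt .
\end{equation}

\emph{The repair.} Let $\cF$ consist of the cells that are branching for $v$, and of the other cells on which the outer value of $v$ exceeds $\eps_r$ in modulus. If $r_0>n/200$, add all cells of radius $r_0$. By Lemma~\ref{lem:branch} and \eqref{eq:close}, $|\cF|\lesssim\opt$. Let $r(p)$ be the least radius of a cell of $\cF$ whose core contains $p$, or $\infty$ if there is none.

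If $1<r(p)<\infty$, consider a cell of radius $r(p)/2$ whose core contains $p$. It is not in $\cF$, and by $(*)$ the point $p$ carries its outer value. Hence $|v_p|\le\eps_{r(p)/2}\lesssim\eps_{r(p)}$. In the same way $|v_p|\le\eps_{r_0}$ if $r(p)=\infty$, and in this case $\omega(r_0)\lesssim c_0$ by (c). With the convention $\omega(\infty)=c_0$, we obtain
\[
\sum_p\frac{v_p^2}{\omega(r(p))}\lesssim\sum_{r(p)<\infty}r(p)^{-d}+\sum_{r(p)=\infty}r_0^{-d}\,\frac{v_p^2}{\eps_{r_0}^2}\lesssim|\cF|+\opt\lesssim\opt .
\]

Let $S'$ consist of the stencils of the cells in $\cF$ and of the points with $r(p)=1$, so that $|S'|\lesssim\opt$. Here and in the last display, the sums omit the points with $r(p)=1$. If $\phi$ vanishes on $S'$, then Lemma~\ref{lem:poinc} gives $\sum_p\omega(r(p))\phi(p)^2\lesssim q(\phi)$, and hence $\ip{v}{\phi}^2\lesssim\opt\cdot q(\phi)$. By \eqref{eq:e}, some $u$ supported in $S'$ has $\norm{u-v}_*^2\lesssim\opt$. Consequently
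\[
\norm{u-(z-x')}_*^2+\norm{u}_0\lesssim\opt .
\]
Lemma~\ref{lem:model}, applied to $g=z-x'$, finds a vector $\hat u$ with the same property. We return $x'+\hat u$, which has at most $\jmp(x')+2d\norm{\hat u}_0\lesssim\opt$ jumps.
\end{proof}

\section{Connection to sparse recovery}

Let $T$ be an operator on $\bR^G$ of order $s>d/2$, any width and distortion $\kappa$. Theorem~\ref{thm:sparse} shows that the $\ell_0$-regularized functional $\norm{Tu-y}_2^2+\gamma\norm{u}_0$ can be approximated within a factor $O(\kappa)$. The same holds for the relaxation $\norm{Tu-y}_2^2+\sum_jQ(u_j)$ considered in \cite{AW}. Indeed, as in Lemma~\ref{lem:reform}, the relaxation merely adds $\alpha^{-1}$ to the coefficient $c_0$.

There is also a recovery statement. Suppose that $y=Tu+e$, with known bounds $\norm{u}_0\le k$ and $\norm{e}_2\le\eps$, where $k,\eps>0$. Choose the model matrix so that $\norm{v}_*\le\norm{Tv}_2\lesssim\kappa\norm{v}_*$. The least squares solution $g$ then satisfies $\norm{g-u}_*\le\eps$. With $\gamma=\eps^2/k$, Lemma~\ref{lem:model} returns in polynomial time a vector $\hat u$ such that
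\[
\norm{\hat u}_0\le C_{s,d}\,k,\qquad\norm{T(\hat u-u)}_2\le C_{s,d}\,\kappa\,\eps .
\]
No separation of the spikes is assumed. For large widths, adjacent columns of $T$ are almost parallel, so the restricted isometry conditions of compressed sensing fail and the error is naturally measured after applying $T$. The operators \eqref{eq:class} with $s>d/2$ thus form a deterministic and highly coherent class on which sparse approximation is tractable up to constant factors.

\end{document}
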